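# Predictive Means and the Indian Buffet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Thibaux and Jordan identified the beta process as the mixing distribution of the Indian buffet process. Their theorem starts from the full predictive distribution, in which old dishes are chosen independently and new dishes are Poisson. We show that, for an exchangeable sequence of finite sets with a finite nonatomic base measure and constant concentration, the same conclusion follows from the predictive *mean* and one scalar moment equation for the first two customers. We also show that the beta process is exceptional. For every other homogeneous Lévy measure on $(0,1)$ with finite first moment, a variance equation for one customer suffices. If that measure is not a single atom, we determine all mixing distributions with the given predictive mean. For the beta process we construct an infinite-dimensional family of interacting solutions, and prove that it contains every solution satisfying a positivity and an integrability condition.

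## 1 Introduction

A nonparametric prior is often easiest to specify through its predictions. The Dirichlet process, for example, is determined by the urn scheme of Blackwell and MacQueen [3]. Each observation there is a single point, so its predictive mean is its entire predictive distribution. In a factorial model each observation is a set of features. The predictive mean then gives the probability of each feature, and appears to say nothing about which features occur together.

The basic factorial model is the *Indian buffet process* [8, 9]. Let $X_i$ be the set of dishes taken by customer $i$, viewed as a counting measure. With concentration $c>0$ and base measure $B_0$, the process satisfies

$$E(X_{n+1}\mid X_{1\dots n})=\frac{c}{c+n}B_0+\frac{1}{c+n}\sum_{i=1}^n X_i,\qquad n\ge0. \tag{1}$$

Its definition requires much more than Eq. (1). After every history, the old dishes must be chosen independently of each other, and the new dishes must form an independent Poisson process. From this full specification Thibaux and Jordan [15] showed that the de Finetti mixing distribution is the beta process of Hjort [10].

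Their result has been extended to the stable-beta process [14] and to general Lévy measures [11, 13]. There are also characterization theorems. Battiston et al. [1] classify feature probability functions of product form, and Camerlenghi and Favaro [5] give predictive characterizations among scaled processes. The closest result to ours is due to Beraha, Camerlenghi and Ghilotti [2, Theorem 4]: in a mixture of Bernoulli processes, the predictive law of the new dishes depends only on $n$ exactly when the weighted atoms form a Poisson process. All of these results concern models in which dishes are independent given their frequencies. Such models form a proper subclass of the exchangeable ones [4].

We ask what can be said about the mixing distribution when only exchangeability and the predictive mean are known. Throughout, $B_0$ is finite and nonatomic, and the Lévy measure of the weights does not depend on location. There are three results.

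1. In Sec. 4 we show that an exchangeable sequence of finite sets satisfying Eq. (1) is mixed by the beta process if and only if $N_1=|X_1|$ and $N_2=|X_1\cap X_2|$ have finite variance and
$$(c+1)(c+2)(\operatorname{Var}N_2-EN_2)=2(\operatorname{Var}N_1-EN_1).$$
The difference between the two sides measures exactly the total squared covariance between dishes.
2. In Sec. 5 we treat the predictive mean of any other Lévy measure on $(0,1)$ with finite first moment. The equation $\operatorname{Var}N_1=EN_1$ then identifies the mixing distribution. Provided the Lévy measure is not a single atom, we also find all mixing distributions when this equation is dropped.
3. In Sec. 6 we define *interacting beta processes*, which satisfy Eq. (1) exactly although their dishes can attract or repel each other. We prove that every solution of Eq. (1) satisfying a positivity and an integrability condition is of this form. The examples in Sec. 7 include a Dirichlet process.

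## 2 The beta process and its relatives

Let $\Omega$ be a standard Borel space and $B_0$ a nonatomic measure on $\Omega$ with mass $\gamma\in(0,\infty)$. The finite subsets of $\Omega$, identified with counting measures, form a standard Borel space $\mathcal X$.

**Definition.** A *weight measure* is a measure $\rho$ on $(0,1)$ with $\int p\,\rho(dp)=1$. We write $B\sim\mathrm{CRM}(\rho,B_0)$ if $B=\sum_i p_i\delta_{\omega_i}$, where the points $(\omega_i,p_i)$ form a Poisson process with intensity $B_0\otimes\rho$. The *Bernoulli process* $\mathrm{BeP}(B)$ is the law of the set that contains each $\omega_i$ independently with probability $p_i$. This set is almost surely finite, since $EB(\Omega)=\gamma$.

The beta process $\mathrm{BP}(c,B_0)$ has weight measure

$$\rho_c(dp)=c\,p^{-1}(1-p)^{c-1}dp .$$

**Mecke's equation.** We use the following theorem in both directions [12, Theorem 4.1]. A point process $\eta$ is Poisson with $\sigma$-finite intensity $\nu$ if and only if, for all measurable $f\ge0$,

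$$E\sum_{z\in\eta}f(z,\eta-\delta_z)=\int Ef(z,\eta)\,\nu(dz). \tag{2}$$

## 3 The predictive mean

Fix a weight measure $\rho$ and put

$$W(m,l)=\int p^m(1-p)^l\rho(dp),\qquad \lambda_n=W(1,n),\qquad a_n(m)=\frac{W(m+1,n-m)}{W(m,n-m)}\quad(1\le m\le n).$$

We set $a_n(0)=0$. By de Finetti's theorem, an infinite exchangeable sequence in $\mathcal X$ is i.i.d. given a random probability measure $P$ on $\mathcal X$. We write $\Pi$ for the law of $P$.

**Definition.** Let $m_n(\omega)$ be the number of sets among $X_1,\dots,X_n$ that contain $\omega$. We call $\Pi$ a *solution* for $\rho$ if

$$E(X_{n+1}\mid X_{1\dots n})=\lambda_nB_0+\sum_{\omega:\,m_n(\omega)\ge1}a_n(m_n(\omega))\,\delta_\omega\qquad\text{for all }n\ge0. \tag{3}$$

For $\rho_c$ we have $\lambda_n=c/(c+n)$ and $a_n(m)=m/(c+n)$, so Eq. (3) becomes Eq. (1).

For a probability measure $P$ on $\mathcal X$, let $p_\omega=P(\{x:\omega\in x\})$ be the *frequency* of $\omega$. The *dishes* of $P$ are the elements of $D(P)=\{\omega:p_\omega>0\}$. They are the atoms of the finite measure $\int x\,(1+|x|)^{-1}P(dx)$, so they are countable and can be enumerated measurably. When $0<p_\omega<1$, let $P^1_\omega$ and $P^0_\omega$ be the laws of $x\setminus\{\omega\}$ given $\omega\in x$ and given $\omega\notin x$.

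**Factorization.** *The law $\Pi$ is a solution for $\rho$ if and only if the following two conditions hold.*

*(i) For $\Pi$-almost every $P$, all frequencies are less than one and $P$-almost every $x$ is contained in $D(P)$.*

*(ii) There is a measure $R(d\omega,dP^0,dP^1)$, whose $(\omega,P^0)$-marginal is $B_0\otimes\Pi$, such that for all measurable $f\ge0$,*

$$E\sum_{\omega\in D(P)}f(p_\omega,\omega,P^0_\omega,P^1_\omega)=\int f\,d(\rho\otimes R). \tag{4}$$

We first show that Eq. (3) implies (i). Let $N_k=|X_1\cap\dots\cap X_k|$. Induction with Eq. (3) gives $EN_k=\gamma W(k,0)$, while conditioning on $(P,X_1)$ gives $EN_k=E\sum_{\omega\in X_1}p_\omega^{k-1}$. The finite measure $E\sum_{\omega\in X_1}\delta_{p_\omega}$ on $[0,1]$ therefore has the same moments as $\gamma p\,\rho(dp)$, and so equals it. It has no mass at $0$ or $1$, which is (i).

Now assume (i), and let $C$ be the measure defined by the left side of Eq. (4). For measurable $U\subset\Omega$ and $V_j,V'_j\subset\mathcal X$, put

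$$H=\mathbf 1_U(\omega)\prod_{j=1}^rP^1(V_j)\prod_{j=1}^sP^0(V'_j).$$

Let $m\ge\max(r,1)$ and $l\ge s$. Then $\int p^m(1-p)^lH\,dC$ is the expected number of $\omega\in U$ such that:

- $\omega$ belongs to $X_1,\dots,X_m$ and to none of $X_{m+1},\dots,X_{m+l}$;
- $X_j\setminus\{\omega\}\in V_j$ for $j\le r$, and $X_{m+j}\in V'_j$ for $j\le s$.

Requiring in addition that the next customer take $\omega$ multiplies the integrand by $p$. The old-dish and new-dish parts of Eq. (3) thus give

$$\int p^{m+1}(1-p)^lH\,dC=a_{m+l}(m)\int p^m(1-p)^lH\,dC, \tag{5}$$

$$\int p(1-p)^sH\,dC=\lambda_s\int H\,d(B_0\otimes\Pi)\qquad\text{when }r=0. \tag{6}$$

Conversely, these equations imply Eq. (3). Indeed, Eq. (3) asserts the equality of two finite measures in $(\omega,X_1,\dots,X_n)$. Split both according to which $X_j$ contain $\omega$. By exchangeability, Eqs. (5) and (6) give equality on a generating $\pi$-system for each piece.

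Condition (ii) gives Eqs. (5) and (6) by integration. For the reverse implication, fix $H$ and let $m_0=\max(r,1)$. By Eq. (5), the $p$-marginal of $p^{m_0}(1-p)^sH\,dC$ has moments proportional to those of $p^{m_0}(1-p)^s\rho$. Hence the $p$-marginal of $H\,dC$ is $\rho$ times the constant $\int pH\,dC$. Let $R$ be the $(\omega,P^0,P^1)$-marginal of the finite measure $p\,dC$. The functions $H$ are closed under products and generate the $\sigma$-field, so $C=\rho\otimes R$. Eq. (6) then identifies the marginal of $R$, completing the proof.

**The standard solution.** Let $\Pi_\rho$ be the law of $\mathrm{BeP}(B)$ for $B\sim\mathrm{CRM}(\rho,B_0)$. Eq. (2) gives (ii), so $\Pi_\rho$ is a solution.

**Heredity.** *If $\Pi$ is a solution and $\Pi(G)=1$, there is $G'\subset G$ with $\Pi(G')=1$ such that $P^0_\omega\in G'$ whenever $P\in G'$ and $\omega\in D(P)$.*

Let $G_0$ consist of the members of $G$ with the properties in (i). Let $G_{k+1}$ consist of those $P\in G_k$ for which every $P^0_\omega$ lies in $G_k$. By (ii) each $G_k$ has full measure, and we take $G'=\bigcap_kG_k$.

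**Pairwise independence.** *If, under a solution $\Pi$, any two distinct dishes are almost surely uncorrelated under $P$, then $\Pi=\Pi_\rho$.*

Apply heredity to this property. For $P\in G'$, conditioning on the absence of a dish leaves the other frequencies unchanged. Induction on $|F|$, simultaneously over all $P\in G'$, therefore gives

$$P(x\cap F=\emptyset)=\prod_{\omega\in F}(1-p_\omega) \tag{7}$$

for finite $F\subset D(P)$. Thus $P=\mathrm{BeP}(B)$ with $B=\sum p_\omega\delta_\omega$, and $P^0_\omega=\mathrm{BeP}(B-p_\omega\delta_\omega)$. Condition (ii) is now Eq. (2) for the points $(\omega,p_\omega)$, so $B\sim\mathrm{CRM}(\rho,B_0)$.

Palm calculus of this kind is used for mixtures of Bernoulli processes in [2, 11], and the last step above parallels the Poisson characterization in [2]. Eq. (4) is also an analog of the parameter independence studied for finite tables by Geiger and Heckerman [7].

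## 4 Connection to the beta process

We now compute the total squared covariance between dishes under Eq. (1). We begin with identities valid for a solution for any $\rho$.

### 4.1 Pairs of dishes

An ordered pair of distinct dishes $(\omega,\omega')$ has a table $t=(t_{11},t_{10},t_{01},t_{00})$ of probabilities under $P$. The first index records the presence of $\omega$ and the second that of $\omega'$. The margins and the covariance are

$$p=t_{11}+t_{10},\qquad p'=t_{11}+t_{01},\qquad \kappa=t_{11}-pp'=t_{11}t_{00}-t_{10}t_{01}.$$

Let $\mu=E\sum_{\omega\ne\omega'}\delta_t$. Let $\mu_*$ be the image of $\gamma^2\rho\otimes\rho$ under the map that sends two margins to their product table. Both measures are invariant under transposition. For a function $f$ integrable with respect to both, write

$$\langle f\rangle=\int f\,d\mu-\int f\,d\mu_* .$$

A monomial $y=t_{11}^it_{10}^jt_{01}^kt_{00}^l$ has *degree* $n=i+j+k+l$ and *counts* $m=i+j$ and $m'=i+k$. The sum of $y$ over $\omega'$ is $p^m(1-p)^{n-m}$ times a function of $(P^0_\omega,P^1_\omega)$. Eq. (4) therefore gives, for integers $r\ge1$,

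$$\langle p^ry\rangle=\frac{W(m+r,n-m)}{W(m,n-m)}\langle y\rangle\qquad\text{if $m\ge1$ and $y$ is integrable}. \tag{8}$$

Next, $u=t_{01}/(1-p)$ is the frequency of $\omega'$ under $P^0_\omega$, and the $P^0$-marginal of $R$ is $\gamma\Pi$. Using Eq. (4) twice, we obtain

$$\int f(p)g(u)\,d\mu=\gamma^2\int f\,d\rho\int g\,d\rho\qquad\text{for }f,g\ge0\text{ with }g(0)=0. \tag{9}$$

The same holds for $\mu_*$. If $m=0$ then $y=(1-p)^nu^k(1-u)^l$, so

$$\langle p^ry\rangle=0\qquad\text{if }m=0,\ m'\ge1,\ r\ge1. \tag{10}$$

Here $p^ry$ is integrable even if $y$ is not. By transposition, Eqs. (8) and (10) also hold with the roles of $(p,m)$ and $(p',m')$ exchanged.

Eq. (9) shows that $pt_{01}$ and $p't_{10}$ are integrable. Hence so is every monomial in which at least two of $i,j,k$ are positive. Finally, heredity and (i) give $u<1$, so $t_{00}=(1-p)(1-u)>0$ $\mu$-almost everywhere.

### 4.2 The covariance identity

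Let $\rho=\rho_c$ and suppose $EN_1^2<\infty$. We have $EN_k(N_k-1)=\int t_{11}^k\,d\mu$ and $(EN_k)^2=\int t_{11}^k\,d\mu_*$. Thus $t_{11}$ is integrable, and

$$e_k:=\operatorname{Var}N_k-EN_k=\langle t_{11}^k\rangle .$$

The ratio in Eq. (8) is $m/(c+n)$ for $r=1$, and $m(m+1)/\big((c+n)(c+n+1)\big)$ for $r=2$. Eqs. (8) and (10) give, in turn,

$$
\begin{aligned}
w:=\langle t_{11}t_{10}\rangle&=\langle pt_{11}\rangle-\langle t_{11}^2\rangle=\frac{e_1}{c+1}-e_2,\\
\langle pp't_{11}\rangle&=\langle p't_{11}^2\rangle+\langle p't_{11}t_{10}\rangle=\frac{2e_2+w}{c+2},\\
\langle p^2p'^2\rangle&=\langle p'^2t_{11}^2\rangle+2\langle p'^2t_{11}t_{10}\rangle+\langle p'^2t_{10}^2\rangle=\frac{6e_2+4w}{(c+2)(c+3)}.
\end{aligned}
$$

Since $\kappa=0$ under $\mu_*$, we have $\int\kappa^2d\mu=e_2-2\langle pp't_{11}\rangle+\langle p^2p'^2\rangle$. Substituting, and applying the result on pairwise independence from Sec. 3, we obtain our main theorem.

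**Theorem 1.** *Let $X_1,X_2,\dots$ be an exchangeable sequence of finite sets satisfying Eq. (1), with $EN_1^2<\infty$. Then*

$$E\sum_{\omega\ne\omega'}\operatorname{Cov}_P\big(\mathbf 1_{\omega\in x},\mathbf 1_{\omega'\in x}\big)^2=\frac{(c+1)(c+2)\,e_2-2e_1}{(c+2)(c+3)}. \tag{11}$$

*In particular $(c+1)(c+2)e_2\ge2e_1$. Equality holds if and only if the $X_i$ are conditionally i.i.d. $\mathrm{BeP}(B)$ with $B\sim\mathrm{BP}(c,B_0)$.*

The Indian buffet process is exchangeable [8, 9]. Its count $N_1$ is Poisson and $N_2$ is an independent thinning of $N_1$, so $e_1=e_2=0$. Theorem 1 therefore contains the identification of the mixing distribution in [15].

## 5 Other Lévy measures

In this section $\rho$ is a weight measure that differs from $\rho_c$ for every $c>0$, and $\Pi$ is a solution. We make no second-moment assumption. Two dishes are *twins* if $t_{10}=t_{01}=0$, that is, if they are always taken together. Twins have $\kappa=p(1-p)>0$. We show that no other pair of dishes can be correlated.

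### 5.1 Uncorrelated dishes and twins

For $0\le m\le n$ let $\Delta_n(m)=a_{n+1}(m+1)-a_{n+1}(m)$. The identity $W(m,l)=W(m+1,l)+W(m,l+1)$ gives $a_n(m)=a_n(m)a_{n+1}(m+1)+(1-a_n(m))a_{n+1}(m)$ for $m\ge1$. Equivalently,

$$a_{n+1}(m)=a_n(m)\big(1-\Delta_n(m)\big),$$

which also holds for $m=0$.

Let $y$ be a monomial with $j\ge1$. Put $z=a_n(m)a_n(m')\langle y\rangle$ if $m'\ge1$, and $z=0$ if $m'=0$. We compute $\langle pp'y\rangle$ in two orders, in the spirit of Johnson's sufficientness argument [18]. All terms are integrable by Sec. 4.1. Expanding $p'$ gives

$$
\begin{aligned}
\langle pp'y\rangle&=a_{n+1}(m+1)\langle t_{11}y\rangle+a_{n+1}(m)\langle t_{01}y\rangle\\
&=\Delta_n(m)\langle t_{11}y\rangle+a_{n+1}(m)\langle p'y\rangle\\
&=z+\Delta_n(m)\big(\langle t_{11}y\rangle-z\big).
\end{aligned}
$$

Expanding $p$ gives the same final expression with $\Delta_n(m')$ in place of $\Delta_n(m)$. For $m'\ge1$ this is the transposed computation. For $m'=0$ it follows from $\langle p't_{11}y\rangle=a_{n+1}(1)\langle t_{11}y\rangle$ and $\langle p't_{10}y\rangle=0$. Comparing the two expressions,

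$$\Delta_n(m)\ne\Delta_n(m')\quad\Longrightarrow\quad\langle t_{11}y\rangle=z\ \text{ and }\ \int\kappa y\,d\mu=0. \tag{12}$$

**Nonaffine rules.** Suppose $\Delta_n(m)\ne\Delta_n(1)$ for some $2\le m\le n-1$. The monomials $t_{11}t_{10}^{m-1}t_{00}^{n-m}$ and $t_{10}^mt_{01}t_{00}^{n-m-1}$ both have degree $n$ and counts $(m,1)$. Applying Eq. (12) to each and subtracting gives

$$\int\kappa^2\,t_{10}^{m-1}t_{00}^{n-m-1}\,d\mu=0 .$$

**Affine rules.** Otherwise, by Sec. 9.1, either $\rho$ is a single atom or $a_n(m)=(m-\sigma)/(c+n)$ for $1\le m\le n$, with constants $c$ and $\sigma\ne0$. In both cases $\Delta_n(m)\ne\Delta_n(0)$ for all $1\le m\le n$.

Let $y$ range over the monomials $t_{10}^jt_{00}^l$ with $j\ge1$. Eq. (12) gives $\langle t_{11}y\rangle=0$, and Eq. (10) then gives $\langle t_{01}y\rangle=0$. By Eq. (8),

$$
\begin{aligned}
\langle t_{11}^2y\rangle&=\langle pt_{11}y\rangle-\langle t_{11}t_{10}y\rangle=0,\\
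\langle t_{11}t_{01}y\rangle&=\langle p't_{11}y\rangle-\langle t_{11}^2y\rangle=0,\\
\langle t_{01}^2y\rangle&=\langle p't_{01}y\rangle-\langle t_{11}t_{01}y\rangle=0.
\end{aligned}
$$

The three terms of $(t_{11}t_{00}-t_{10}t_{01})^2t_{10}$ have these three forms, so $\int\kappa^2t_{10}\,d\mu=0$.

Recall that $t_{00}>0$ almost everywhere. In either case, then, $\kappa\ne0$ forces $t_{10}=0$, and by symmetry $t_{01}=0$. Almost surely, any two dishes are uncorrelated or twins.

Now $pu$ equals $t_{11}$ on uncorrelated pairs and vanishes on twins, and $\int pu\,d\mu=\gamma^2$ by Eq. (9). Hence

$$\operatorname{Var}N_1-EN_1=\int t_{11}\,d\mu-\gamma^2=\int_{\text{twins}}p\,d\mu .$$

Together with the result on pairwise independence, this proves the following.

**Theorem 2.** *Let $\rho$ be a weight measure not of the form $\rho_c$, and let $\Pi$ be a solution for $\rho$. Almost surely, any two distinct dishes are uncorrelated or twins. Moreover $\operatorname{Var}N_1\ge EN_1$, with equality if and only if $\Pi=\Pi_\rho$.*

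This applies in particular to the three-parameter buffet of [14] whenever its discount is nonzero.

### 5.2 Bundles

**Definition.** Let $L$ be a random measure on the nonempty finite subsets of $\Omega$ such that, almost surely, $\int|A\cap U|\,L(dA)=B_0(U)$ for all measurable $U$. Given $L$, draw a Poisson process of points $(A_i,p_i)$ with intensity $L\otimes\rho$. Let $P$ be the law of the union of the sets $A_i$, each included independently with probability $p_i$. We call the law of $P$ a *bundled model*.

Every bundled model is a solution. The conditions of the factorization are preserved by mixing, so we may fix $L$. The sets $A_i$ are almost surely disjoint because $B_0$ is nonatomic, and $E\sum_i|A_i|p_i=\gamma$. This gives (i). For $\omega\in A_i$, the law $P^0_\omega$ is obtained by deleting the point $(A_i,p_i)$, so Eq. (2) gives (ii).

For the converse, suppose also that $\rho$ is not a single atom. We first show that distinct classes of twins are mutually independent.

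Given a triple $(\omega,P^0,P^1)$, let $P_{(p)}$ be the law under which $\omega$ has frequency $p$ and conditional laws $P^0,P^1$. By Theorem 2 and Eq. (4), almost every $P$ has the following property: its dishes are pairwise uncorrelated or twins, and for the triple of each dish the same is true of $P_{(p)}$ for $\rho$-almost every $p$. Apply heredity to this property.

Let $P\in G'$, let $F$ be a finite set of dishes containing no pair of twins, and fix $\omega\in F$. The other members of $F$ are uncorrelated with $\omega$, so they have the same frequencies under $P$, $P^0_\omega$ and $P^1_\omega$. The covariance of two of them under $P_{(p)}$ is therefore $(1-p)\kappa^0+p\kappa^1$, where $\kappa^b$ is their covariance under $P^b_\omega$.

All the laws $P_{(p)}$ have the same null sets, so these two dishes are twins under none of them. Their covariance thus vanishes for at least two values of $p$, which gives $\kappa^0=0$. Hence $F\setminus\{\omega\}$ contains no twins under $P^0_\omega$, and induction gives Eq. (7) for $F$.

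Each class of twins is finite, since it is contained in $x$ with positive probability. Thus $P$ is described by the point process $\eta$ of pairs $(A,p)$, where $A$ is a class and $p$ is its frequency. Passing to $P^0_\omega$ deletes the class of $\omega$.

To find the law of $\eta$, let $A_i$ denote the class of $\omega_i$ and define

$$M_k=\gamma^{-k}E\sum p_{\omega_1}\cdots p_{\omega_k}\,\delta_{(\omega_i,A_i,p_{\omega_i})_{i\le k}},$$

where the sum is over $k$-tuples of dishes in distinct classes. This measure is symmetric, and under it the $\omega_i$ are independent and uniform on the $A_i$ given the other coordinates.

The class of $\omega$ is $\{\omega\}\cup\big(D(P^1_\omega)\setminus D(P^0_\omega)\big)$, so we can apply Eq. (4) to the sum over $\omega_k$. It shows that the last frequency is independent of all other coordinates, with law $p\,\rho(dp)$. It also shows that the first $k-1$ triples and $\omega_k$ have joint law $M_{k-1}\otimes B_0/\gamma$. The $M_k$ are therefore consistent probability measures.

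By de Finetti's theorem the $A_i$ are i.i.d. given a random law $Q$. The $\omega_i$ are then conditionally i.i.d. with law $\int|A\cap\cdot\,|\,|A|^{-1}Q(dA)$. They are also unconditionally i.i.d. with law $B_0/\gamma$, so these two laws agree almost surely.

Put $L(dA)=\gamma|A|^{-1}Q(dA)$. This measure satisfies the constraint in the definition and has mass at most $\gamma$. By the form of $M_k$, the $k$th factorial moment measure of $\eta$ is $E(L\otimes\rho)^{\otimes k}$, as in the bundled model. By Sec. 9.2 these measures determine the law. We have proved:

**Theorem 3.** *If the weight measure $\rho$ is neither a single atom nor of the form $\rho_c$, the solutions for $\rho$ are exactly the bundled models.*

## 6 The interacting beta process

For $\rho_c$ the slope $\Delta_n(m)=1/(c+n+1)$ is the same for all $m\ge0$, so Eq. (12) gives no information. We now show that many forms of dependence are in fact compatible with Eq. (1).

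### 6.1 The construction

**Definition.** An *interaction* is a family of probability kernels $Q_k(\omega_1,\dots,\omega_k;\cdot)$, $k\ge0$, each giving the law of a function $J$ from the subsets of $\{\omega_1,\dots,\omega_k\}$ to $[0,\infty)$. For $B_0^{\otimes k}$-almost every tuple, these laws must be invariant under reordering and consistent under restriction. A deterministic measurable $J:\mathcal X\to[0,\infty)$ is the simplest case.

Draw $B=\sum q_\omega\delta_\omega\sim\mathrm{BP}(c,B_0)$, and then draw $J$ on the finite sets of atoms of $B$ by Kolmogorov's extension theorem. Put

$$Z=\sum_AJ(A)\,\mathrm{BeP}(B)(A),\qquad P(A)=\frac{J(A)\,\mathrm{BeP}(B)(A)}{Z}, \tag{13}$$

where $P(A)$ denotes the probability that $x=A$. The interaction is *admissible* if, almost surely, $Z<\infty$ and $J(A)>0$ for $|A|\le1$, and if $EZ^{-c}<\infty$. The *interacting beta process* is the law of $P$ after the law of $(B,J)$ is reweighted by $Z^{-c}/EZ^{-c}$.

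We check that this is a solution for $\rho_c$. Condition (i) follows from the positivity of $J$ on sets of size at most one.

For (ii), single out an atom $\omega$ of weight $q$ and let $B^0=B-q\delta_\omega$. Then $Z=(1-q)Z^0+qZ^1$, where

$$Z^0=\sum_AJ(A)\,\mathrm{BeP}(B^0)(A),\qquad Z^1=\sum_AJ(A\cup\{\omega\})\,\mathrm{BeP}(B^0)(A).$$

Both sums lie in $(0,\infty)$. None of $Z^0,Z^1,P^0_\omega,P^1_\omega$ involves $q$. The frequency $p$ of $\omega$ satisfies

$$\frac p{1-p}=\frac{Z^1}{Z^0}\,\frac q{1-q},\qquad \frac{1-p}{Z^0}=\frac{1-q}{Z}.$$

The first relation gives $dp/(p(1-p))=dq/(q(1-q))$. Since $\rho_c(dq)=c(1-q)^c\,dq/(q(1-q))$, the second then gives

$$Z^{-c}\rho_c(dq)=(Z^0)^{-c}\rho_c(dp). \tag{14}$$

Apply Eq. (2) to the atoms of $B$, and then use Eq. (14). The left side of Eq. (4) becomes

$$\frac1{EZ^{-c}}\int B_0(d\omega)\int\rho_c(dp)\;E\big[(Z^0)^{-c}f(p,\omega,P^0,P^1)\big].$$

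Here $B^0\sim\mathrm{BP}(c,B_0)$, and $J$ is drawn on the atoms of $B^0$ together with $\omega$. By consistency, $(Z^0,P^0)$ has the law that $(Z,P)$ had before reweighting. The display is therefore of the form $\int f\,d(\rho_c\otimes R)$, and $R$ has the marginal required in (ii).

### 6.2 The converse

**Definition.** A solution for $\rho_c$ is *regular* if, almost surely, $P(\emptyset)>0$ and $\theta_\omega=P(\{\omega\})/P(\emptyset)>0$ for every dish, and if for some constant $K>0$

$$E\Big[\Big(P(\emptyset)\prod_{\omega\in D(P)}(1+K\theta_\omega)\Big)^{-c}\Big]<\infty. \tag{15}$$

The product converges because $\sum\theta_\omega\le1/P(\emptyset)$. Eq. (15) holds whenever $P(A)/P(\emptyset)\le\prod_{\omega\in A}K\theta_\omega$ for all $A$, since summing over $A$ then bounds the integrand by one.

Given a regular solution, define $B=\sum q_\omega\delta_\omega$ and $J$ as functions of $P$ by

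$$\frac{q_\omega}{1-q_\omega}=K\theta_\omega,\qquad J(A)=\frac{P(A)}{P(\emptyset)\prod_{\omega\in A}K\theta_\omega}. \tag{16}$$

Then $J(\emptyset)=1$, $J(\{\omega\})=1/K$, and Eq. (13) holds with $1/Z=P(\emptyset)\prod(1+K\theta_\omega)$. By Eq. (15) we can define a probability measure $\Pi'\propto Z^c\,\Pi$. We must show that under $\Pi'$ the pair $(B,J)$ is a beta process with an interaction.

Fix a dish $\omega$. Applying Eq. (16) to $P^0_\omega$ produces $B^0$ and the restriction of $J$, with normalizer $Z^0$. For $\omega\notin A$ we also have

$$J(A\cup\{\omega\})=\frac{P^1_\omega(A)}{K\,P^1_\omega(\emptyset)\prod_{\omega'\in A}K\theta_{\omega'}}.$$

Thus $B^0$, $J$, $Z^0$ and $Z^1$ are functions of $(\omega,P^0_\omega,P^1_\omega)$. Multiply the integrand of Eq. (4) by $Z^c$ and use Eq. (14) to change variables from $p$ to $q$. We find that Eq. (4) holds under $\Pi'$, with $q_\omega$ in place of $p_\omega$ and with $R'=(Z^0)^cR/E_\Pi Z^c$ in place of $R$. The $(\omega,P^0)$-marginal of $R'$ is $B_0\otimes\Pi'$.

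Now define

$$M'_k=\gamma^{-k}E_{\Pi'}\sum q_{\omega_1}\cdots q_{\omega_k}\,\delta_{((\omega_i,q_{\omega_i})_{i\le k},\,J_k)},$$

where the sum is over tuples of distinct dishes and $J_k$ is the restriction of $J$ to subsets of the tuple. Apply the new form of Eq. (4) to $\omega_k$. The last weight is independent of all other coordinates, with law $q\,\rho_c(dq)$. The data of the first $k-1$ dishes and the location $\omega_k$ have joint law $M'_{k-1}\otimes B_0/\gamma$.

By symmetry, $M'_k$ is therefore a probability measure under which the locations are i.i.d. with law $B_0/\gamma$, and the weights are i.i.d. and independent of the locations and $J_k$. The conditional laws $Q_k$ of $J_k$ given the locations are symmetric and consistent, so they form an interaction.

A beta process equipped with this interaction has the same measures $M'_k$. By Sec. 9.2 it has the law of $(B,J)$ under $\Pi'$. The interaction is admissible because $Z<\infty$ and $E_{\Pi'}Z^{-c}=1/E_\Pi Z^c$. Reweighting by $Z^{-c}$ returns $\Pi$.

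In the other direction, take an admissible interaction with $J(\emptyset)=1$ and $J(\{\omega\})=1/K$. Then Eq. (16) holds, and the expectation in Eq. (15) is the reciprocal of the normalizing constant $EZ^{-c}$. The solution is therefore regular. In summary:

**Theorem 4.** *For every admissible interaction, the interacting beta process satisfies Eq. (1). A solution of Eq. (1) is regular if and only if it is an interacting beta process with $J(\emptyset)=1$ and with $J$ equal to a positive deterministic constant on singletons.*

Restricting or reweighting a Bernoulli process, as in Eq. (13), is the idea behind the restricted buffet of Williamson et al. [17], who leave the prior on $B$ unchanged. It is the factor $Z^{-c}$ that yields Eq. (1). This factor is modeled on the conjugate priors of Diaconis and Ylvisaker [6]. Eq. (14) rests on the same multiplicative invariance as the infinite-dimensional Lebesgue measure of Tsilevich, Vershik and Yor [16].

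## 7 Examples

**Bounded interactions.** Let $J(A)=h(|A|)$, where $h(0)=h(1)=1$ and the remaining values are arbitrary numbers in $[1/2,2]$. Then $1/2\le Z\le2$, so the interaction is admissible. Eq. (16) with $K=1$ recovers $h$ from $P$, so distinct sequences give mutually singular solutions of Eq. (1). None has twins, and only $h\equiv1$ gives the beta process. The conclusions of Theorems 2 and 3 thus fail for every $\rho_c$.

**The Dirichlet process.** Let $\gamma<1$, and let $P$ be a Dirichlet process whose parameter measure is $cB_0$ on singletons together with mass $c(1-\gamma)$ at the empty set. The urn scheme of [3] gives Eq. (1). This solution is regular with $K=1$, because $P(A)=0$ for $|A|\ge2$. By Sec. 6.2 it is the interacting beta process with $J(A)=\mathbf 1_{|A|\le1}$.

**One customer is not enough.** Let $P$ be a Dirichlet process on $\mathcal X$ with concentration $c$, centered at the law of a Poisson process with intensity $B_0$. Customer $n+1$ draws a fresh Poisson set with probability $c/(c+n)$, and otherwise copies a uniformly chosen predecessor. Eq. (1) holds, and $X_1$ has exactly the same law as in the Indian buffet process. However $e_1=0$ and $e_2=c\gamma^2/(c+1)^2>0$, so the mixing distribution is not the beta process. No condition on the law of a single customer can replace the equation in Theorem 1.

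**A single atom.** Let $\rho=2\delta_{1/2}$. Draw $M$ from the $\mathrm{Poi}(2\gamma)$ law conditioned to be positive, and then draw $M$ independent points from $B_0/\gamma$. Let $P$ be uniform on their subsets of even size.

For $M=1$ there are no dishes. For $M\ge2$ each point has frequency $1/2$, and conditioning on its absence gives the same model on $M-1$ points. Since $k\Pr(M=k)=2\gamma\Pr(M=k-1)$ for $k\ge2$, the factorization shows that this is a solution. It is not a bundled model: when $M=3$ the dishes are pairwise independent but not mutually independent. The hypothesis on atoms in Theorem 3 therefore cannot be omitted.

## 8 Conclusions

Given exchangeability and the predictive mean, the independence and Poisson assumptions in the Indian buffet process are equivalent to one equation between moments of two customers. Among weight measures on $(0,1)$, those of the beta process are the only ones whose predictive mean allows two dishes to be correlated without being twins. This freedom gives a family of dependent feature models that retain the prediction formula in Eq. (1).

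Our explicit classification leaves out two cases: the solutions for $\rho_c$ that are not regular, and the nonstandard solutions for a single atom. The factorization of Sec. 3 characterizes these only implicitly. We have also not treated base measures with atoms or location-dependent Lévy measures, which the forward constructions of [13] allow.

## 9 Appendix

### 9.1 Affine rules

The following is a form of the classical characterization of the beta distribution by linear posterior means [6, 18].

Suppose $\Delta_n(m)=\Delta_n(1)$ whenever $2\le m\le n-1$, so that $a_{n+1}$ is affine on $\{1,\dots,n\}$ for every $n$. Draw $p$ from the probability measure proportional to $p(1-p)\rho(dp)$, and given $p$ draw $T\sim\mathrm{Binomial}(l,p)$. Then $E(p\mid T)=a_{l+2}(T+1)$ is affine in $T$, so it equals the linear least squares predictor.

If $\rho$ is not a single atom, let $\bar p=Ep$, $v=\operatorname{Var}p>0$ and $b=E[p(1-p)]/v$. Since $\operatorname{Cov}(p,T)=lv$ and $\operatorname{Var}T=l(l+b)v$,

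$$E(p\mid T)=\frac{b\bar p+T}{b+l}.$$

Taking $T=l$ gives $Ep^{l+1}/Ep^l=(b\bar p+l)/(b+l)$ for all $l\ge0$. These ratios determine the moments, so $p\sim\mathrm{Beta}(b\bar p,b(1-\bar p))$. Hence

$$\rho(dp)\propto p^{-1-\sigma}(1-p)^{c+\sigma-1}dp$$

for some constants $\sigma$ and $c$. The condition $\int p\,d\rho=1$ forces $\sigma<1$ and $c+\sigma>0$. It follows that $a_n(m)=(m-\sigma)/(c+n)$ for $1\le m\le n$, and that $\rho=\rho_c$ if $\sigma=0$.

### 9.2 Moment measures

We recall the standard inclusion–exclusion argument. Consider a random countable set of points with weights in $(0,1)$, possibly carrying a function $J$ on its finite subsets. Let $D_\varepsilon$ be the set of points of weight greater than $\varepsilon$, and suppose $E\,3^{|D_\varepsilon|}<\infty$ for every $\varepsilon>0$.

For a bounded measurable function $g$ of a finite configuration, including its restriction of $J$, Möbius inversion gives

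$$g(D_\varepsilon)=\sum_{F\subset D_\varepsilon}\ \sum_{F'\subset F}(-1)^{|F\setminus F'|}g(F').$$

The absolute values of the terms sum to at most $3^{|D_\varepsilon|}\sup|g|$. We may therefore take expectations separately for each size of $F$. Hence $Eg(D_\varepsilon)$ is determined by the expected sums over tuples of distinct points. As $\varepsilon$ is arbitrary, these sums determine the whole law.

In Secs. 5.2 and 6.2 the $k$th factorial moment of $|D_\varepsilon|$ is at most $d^k$, where $d=\gamma\rho((\varepsilon,1))<\infty$. Thus $E\,3^{|D_\varepsilon|}\le e^{2d}$, as required.
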